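# Set Avoidance Bounds for Erasure Coded Storage Systems: The Limits of Sharpening

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how far the set avoidance bound of Vaishampayan and Campello can be sharpened. The setting is an $(n,k)$ MDS coded storage system with independent disks, constant repair duration and minimum distance $d=n-k+1\ge2$. Let $q$ be the probability that no data is lost when each disk fails once. Their bound says that this probability is at least $q^{m^n}$ when each disk fails $m$ times. For independent uniform failure instants and $m\ge2$, we prove that the smallest exponent valid for all repair durations has order $m^d\ln n$, with constants depending only on $d$. For fixed $d$ it is asymptotic to $(m/d)^d\ln n$ as $m,n\to\infty$. So the exponent $m^d$, which is correct in the fast repair limit, cannot be reached even up to a constant factor. The upper bound of order $m^d\ln n$ holds for arbitrary continuous failure time distributions, which may differ between disks.

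The logarithm is the price of conditioning on the number of failures. When these numbers are independent Poisson variables with mean $a\ge1$, we prove the bound $q^{a^d}$ for all repair durations and failure time distributions. The exponent $a^d$ is optimal.

## I. Introduction

An erasure coded storage system spreads $n$ code symbols over $n$ disks and rebuilds each disk that fails. With an $(n,k)$ MDS code, data is lost when $d=n-k+1$ different disks fail in quick succession. The probability of this event is traditionally estimated from a Markov model [3]. For constant repair duration, Vaishampayan and Campello [1], [2] obtained a rigorous bound instead. They observed that data survives when the Cartesian product of the disks' sets of failure instants avoids a certain error region. Let $Q(\mathbf m)$ be the survival probability when disk $i$ fails $m_i\ge1$ times, and let $q=Q(1,\dots,1)$. Their *set avoidance bound* [1, Thm. 5] is

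$$Q(\mathbf m)\ \ge\ q^{\,m_1m_2\cdots m_n}.\tag{1}$$

The bound holds for every repair duration and needs only the number $q$, which [1] computes from volumes of polytopes. Its weakness is that the exponent counts $n$-tuples of failures, whereas a loss involves only $d$ disks. For Poisson failures with rate $\lambda$ on $[0,t]$, the resulting bound on the data loss probability is too large by a factor $(e^{-\lambda t}+\lambda t)^{k-1}$ in the fast repair limit [1, Cor. 5]. How to sharpen (1) is posed as an open question in [1, Secs. I and VIII]. When all $m_i=m$, the fast repair limit suggests the exponent $m^d$.

Related questions arise in extremal combinatorics, where (1) is the classical counting inequality for complete multipartite hypergraphs [4]. For $n=3$, $d=2$ and a general graph, $q$ corresponds to the triangle density and $Q$ to the density of a blowup of the triangle. Shapira and Yuster [5] asked whether $m^3$ can then be replaced by $m^2$. They obtained $(1+\delta)m^2$ for some $m\ge2$ depending on the graph, and they report the exponent $m^2/q^2$, due to Alon. Large blowups of a fixed graph or hypergraph are studied in [6], [7], [8], and for structured host graphs in [9]. Here the pattern grows with the block length $n$, and the host is the specific region of [1]. We know of no earlier determination of the best exponent for this region.

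We prove three results, all for independent disks, constant repair duration and $d\ge2$. Let $\Pi(\mathbf a)$ denote the product of the $d$ largest entries of a vector $\mathbf a$.

1. **The limit of sharpening (Theorem 3).** Let each disk fail $m\ge2$ times at independent uniform instants. Let $\theta(n,d,m)$ be the least exponent that can replace $m^n$ in (1) for all repair durations. Then
$$\max\Big\{m^d,\ \frac{1}{40d}\Big(\frac md\Big)^d\ln n\Big\}\ \le\ \theta(n,d,m)\ \le\ 6000\,(3m)^d\ln n .$$
For fixed $d$ we also find the sharp constant: $\theta(n,d,m)\sim(m/d)^d\ln n$ as $\min(m,n)\to\infty$.

2. **A distribution-free bound (Theorem 2).** Let each disk have its own continuous failure time distribution. The exponent in (1) can be replaced by $6000\cdot3^d\,\Pi(\mathbf m)\ln\omega$, where $\omega=\sum_im_i/\min_im_i$.

3. **The exact exponent for Poisson failures (Theorem 1).** Let disk $i$ fail according to a Poisson process, possibly non-homogeneous, with mean number of failures $a_i\ge1$. Then data survives with probability at least $q^{\Pi(\mathbf a)}$, and no smaller exponent is valid in general. The inequality holds for every error region that is a union of conditions on $d$ coordinates.

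The third result is the starting point for the second. Its proof uses the entropy chain rule in a random order, a device due to Radhakrishnan [10]. Relative entropy has also been applied to avoidance probabilities by Kozma and Samotij [11].

Sec. II sets up the model. Sec. III treats Poisson failures, and Sec. IV treats a given number of failures. Sec. V proves the lower bound and finds the sharp constant. Sec. VI concludes, and one geometric lemma is proved in the appendix.

## II. Model, Problem Statement and an Example

Throughout, $2\le d\le n$ and $r=d-1=n-k$. The repair duration is $\tau>0$. Given the numbers of failures, all failure instants are independent, and those of disk $i$ have an atomless distribution $\mu_i$ on the real line. Put $\mu=\mu_1\times\dots\times\mu_n$. In the *uniform model* of [1], every $\mu_i$ is uniform on the time window, which we scale to $[0,1]$.

We use the data loss event for which (1) was proved [1, Sec. V-B].

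**Definition 1.** A *chain* is a collection of $d$ instants whose successive differences, after sorting, are at most $\tau$. A *configuration* lists the failure instants of each disk. A *witness* is a chain of failures of $d$ different disks. A configuration is *safe* if it has no witness.

Thus $Q(\mathbf m)$ is the probability of a safe configuration. The error region $\mathcal R\subset\mathbb R^n$ consists of the unsafe configurations with one failure per disk, so $q=1-\mu(\mathcal R)$. We write

$$L=\ln(1/q),\qquad s=m_1+\dots+m_n .$$

Our bounds are trivial when $q=0$, so we assume $q>0$.

**Definition 2.** In the uniform model, the *optimal exponent* is

$$\theta(n,d,m)=\sup_{\tau:\ q>0}\ \frac{\ln Q(m,\dots,m)}{\ln q}.$$

The next lemma restates the fast repair asymptotics of [1, Sec. IV]. We include a short proof for the present loss event.

**Lemma 1.** *In the uniform model, let the numbers of failures $M_i$ be independent, each bounded or Poisson. As $\tau\to0$, the probability of data loss is*

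$$d!\,\tau^r\sum_{|S|=d}\ \prod_{i\in S}E[M_i]+O(\tau^{r+1}).$$

*Proof.* Integrating over the first instant and the $r$ differences shows that $d$ given instants form a chain with probability $p_d$, where

$$d!\,(1-r\tau)\tau^r\le p_d\le d!\,\tau^r.\tag{2}$$

Two different $d$-sets of instants are both chains with probability $O(\tau^{r+1})$. Indeed, disjoint sets are independent, and otherwise $d+1$ instants lie within $2r\tau$ of one another. Apply the first two Bonferroni inequalities and average over the $M_i$. ∎

In particular, $\ln Q(m,\dots,m)/\ln q\to m^d$ as $\tau\to0$, and so

$$\theta(n,d,m)\ge m^d.\tag{3}$$

Equality already fails for a very small code.

**Example 1 ($(3,2)$ code, $m=2$).** There are 90 orderings of the labels $1,1,2,2,3,3$. Of these, $30,36,18,6$ have respectively $5,4,3,2$ changes of label. An ordering with $j$ changes is safe with probability $(1-j\tau)^6$ when $j\tau\le1$ [1, Lemma 3]. Hence, for $\tau\le1/5$,

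$$Q(2,2,2)=\frac{5(1-5\tau)^6+6(1-4\tau)^6+3(1-3\tau)^6+(1-2\tau)^6}{15},$$

and $q=(1-2\tau)^3$. At $\tau=0.05$ we get $Q(2,2,2)=0.2750\ldots<0.2824\ldots=q^4$.

## III. Set Avoidance for Poisson Failures

This section uses no geometry. The $\mu_i$ may be probability measures on any standard Borel spaces $\Omega_i$. For each $d$-set $S$ of disks, an arbitrary measurable subset of $\prod_{i\in S}\Omega_i$ may be declared to be the set of witnesses.

### A. An Entropy Inequality

Let all $a_i\ge1$. For $x\notin\mathcal R$, give disk $i$ the point $x_i$, called its *anchor*, together with an independent Poisson process of intensity $(a_i-1)\mu_i$. Let $g(x)$ be the probability that this configuration is safe. Let $\bar\mu$ be $\mu$ conditioned on the complement of $\mathcal R$.

**Lemma 2.** $\displaystyle L+\int\ln\frac1{g}\,d\bar\mu\ \le\ \Pi(\mathbf a)\,L.$

*Proof.* We may assume that all $a_i>1$. The general case follows by using $a_i+\varepsilon$ and letting $\varepsilon\to0$, since $g$ is nonincreasing in each $a_i$. Put $w_i=\ln a_i$. For $0\le u\le1$, define $g_u$ like $g$ with $a_i^u$ in place of $a_i$, and let

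$$F(u)=L+\int\ln\frac1{g_u}\,d\bar\mu .$$

Since $F(0)=L$, it suffices to prove that $F'\le F\ln\Pi(\mathbf a)$.

Let $P_u$ be the law under which the anchors $X\sim\mu$ and the Poisson processes of intensities $(a_i^u-1)\mu_i$ are independent. It is a product of laws $P_{u,i}$, one for each disk. Let $\nu_u$ have density $\mathbf 1\{\text{safe}\}/(q\,g_u(X))$ with respect to $P_u$. This is a probability measure under which $X\sim\bar\mu$. Its relative entropy is

$$D(\nu_u\|P_u)=F(u).$$

*The derivative.* Given a configuration, call $z\in\Omega_i$ *blocked* if it forms a witness with points of $d-1$ other disks. Let $b_i$ be the $\mu_i$-measure of the blocked set. Adding a random point to disk $i$ of a safe configuration makes it unsafe with probability $b_i$.

For a Poisson variable $N$ of mean $\lambda$ and bounded $f$, we have $\frac{d}{d\lambda}Ef(N)=E[f(N+1)-f(N)]$. Therefore

$$\frac{\partial g_u(x)}{\partial u}=-\sum_iw_ia_i^u\,E_{P_u}\big[\mathbf 1\{\text{safe}\}\,b_i\mid X=x\big].$$

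This derivative is uniformly bounded, and $g_u\ge\exp(-\sum_i(a_i-1))$. So we may differentiate under the integral, which gives

$$F'(u)=\sum_iw_ia_i^u\,E_{\nu_u}[b_i].\tag{4}$$

*The chain rule.* Fix an order $\sigma$ of the disks. Let $b_i^\sigma$ be the measure of the set of $z\in\Omega_i$ that form a witness with points of disks preceding $i$. Under $\nu_u$, and given the preceding disks, disk $i$ has no point in this set. Under $P_{u,i}$, that event has probability

$$(1-b_i^\sigma)\,e^{-(a_i^u-1)b_i^\sigma}\le e^{-a_i^ub_i^\sigma}.$$

A law concentrated on an event of reference probability $p$ has relative entropy at least $\ln(1/p)$. The chain rule for relative entropy thus yields

$$F(u)\ge\sum_ia_i^u\,E_{\nu_u}[b_i^\sigma].\tag{5}$$

*The random order.* Give the disks independent exponential variables with rates $w_i$, and order the disks by decreasing value. Disk $i$ comes last in a given $d$-set $S\ni i$ with probability

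$$\frac{w_i}{\sum_{j\in S}w_j}\ge\frac{w_i}{\ln\Pi(\mathbf a)} .$$

Apply this to one witness for each blocked $z$. For every configuration, the average of $b_i^\sigma$ over $\sigma$ is then at least $w_ib_i/\ln\Pi(\mathbf a)$. Averaging (5) and comparing with (4) gives $F\ge F'/\ln\Pi(\mathbf a)$. ∎

### B. The Bound and Its Multiplicative Gap

**Theorem 1.** *Let the disks fail according to independent Poisson processes with intensities $a_i\mu_i$, where all $a_i\ge1$. Then*

$$\boxed{\,P(\text{safe})\ \ge\ q^{\,\Pi(\mathbf a)}.\,}\tag{6}$$

*In the storage model of Sec. II, no smaller exponent is valid for all $\mu_i$ and $\tau$. When the $a_i$ are equal, this is already so in the uniform model.*

*Proof.* First suppose that disk $i$ has $1+\mathrm{Poisson}(a_i-1)$ points. The configuration is then safe with probability $q\int g\,d\bar\mu$. By Jensen's inequality and Lemma 2, this is at least $q^{\Pi(\mathbf a)}$.

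Now fix the points of all disks except $i$, and give disk $i$ exactly $N$ points. The probability of safety is either identically $0$ or equal to $(1-b_i)^N$. In both cases it is convex in $N\in\{0,1,2,\dots\}$. So replacing the summand $1$ by an independent $\mathrm{Poisson}(1)$ variable cannot decrease the probability of safety. Doing this for each disk in turn proves (6).

If all $a_i=a$ in the uniform model, Lemma 1 gives $\ln P(\text{safe})/\ln q\to a^d$ as $\tau\to0$. For general $\mathbf a$, make the $d$ disks with the largest means uniform on $[0,1]$. Make the others uniform on intervals far from $[0,1]$ and from each other. Lemma 1 with $n=d$ then gives the limit $\Pi(\mathbf a)$. ∎

Consider homogeneous failures with $\lambda t\ge1$. In the unscaled notation of [1], Theorem 1 bounds the data loss probability by

$$P(\mathcal D_t)\le1-\Big(1-\frac{\operatorname{vol}\mathcal R}{t^n}\Big)^{(\lambda t)^{n-k+1}}.$$

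The ratio of the two sides tends to $1$ in the fast repair limit. For the bound in [1], with a $(14,10)$ code, the limiting ratio is about $17$ at $\lambda t=1$ and about $923$ at $\lambda t=2$.

**Remark 1.** A mean $a_i<1$ can be raised to $1$ by adding mass $1-a_i$ at a dummy point that lies in no witness. Then (6) applies, with $q$ computed as if disk $i$ failed once with probability $a_i$ and otherwise not at all.

**Remark 2.** Harris's inequality [12] gives $P(\text{safe})\ge e^{-V}$, where $V$ is the expected number of witnesses. This is also tight in the fast repair limit, but it does not imply (6). For example, let each instant fall in a common interval of length $\tau$ with probability $d/(2n)$, and otherwise in a remote interval private to its disk. Take all $a_i=1.2$ and let $n\to\infty$. In the limit $V=(0.6d)^d/d!$, while the Chernoff bound gives $1-q\le(\sqrt e/2)^d$. As $d$ grows, $e^{-V}\to0$ but $q^{1.2^d}\to1$.

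## IV. Set Avoidance Conditioned on the Number of Failures

We return to the storage model. The plan is to use Lemma 2 to make a configuration safe by deleting a few failures, and then to put those failures back next to the anchors of their disks.

### A. Boxes Around the Anchors

For $A\subset\mathbb R$, write $A^\pm=(A-\tau)\cup(A+\tau)$. The following lemma is proved in the appendix.

**Lemma 3.** *Let $\omega\ge n$. For $\mu$-almost every $x$ there are intervals $B_i\ni x_i$ and numbers $\varphi_i\ge0$, depending measurably on $x$, with the following properties. Put $W=\bigcup_iB_i^\pm$ and $\Phi=\sum_i\varphi_i$. Then*

- *(a) $B_j\cap B_i^\pm=\emptyset$ for $i\ne j$;*
- *(b) $\mu_j(W)\le1/\omega$ for all $j$;*
- *(c) $\mu_i(B_i)\ge\omega^{-22}e^{-\varphi_i}$ for all $i$;*
- *(d) $\int e^{\Phi/16}\,d\mu\le2$.*

Since $16\ln8<34$, property (d) and Markov's inequality give

$$\mu\{\Phi>16L+34\}\le q/4.\tag{7}$$

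**Lemma 4.** *Suppose that a safe configuration consists of the anchors $x_1,\dots,x_n$ and of points outside $W$. It stays safe if, for each $i$, any number of points of $B_i$ are added to disk $i$.*

*Proof.* Join two instants if they are within $\tau$ of each other. Then $d$ instants form a chain exactly when the resulting graph is connected. If $z\notin B_i^\pm$, the interval $z-B_i$ contains neither $\tau$ nor $-\tau$. So $z$ is joined to all points of $B_i$ or to none.

By (a) and the hypothesis, all points of disks other than $i$ lie outside $B_i^\pm$. In any witness, the added points can therefore be moved to their anchors one at a time without changing the graph. This would produce a witness in the original configuration. ∎

### B. The Sharpened Bound

**Theorem 2.** *Let the $\mu_i$ be atomless, let all $m_i\ge1$, and put $\omega=s/\min_im_i$. For every $\tau>0$,*

$$\boxed{\,Q(\mathbf m)\ \ge\ q^{\,6000\cdot3^d\,\Pi(\mathbf m)\ln\omega}.\,}$$

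*Proof.* Put $K=\Pi(\mathbf m)L$, and note that $\omega\ge n\ge2$.

Select one failure from each disk at random. The selected vector has law $\mu$, and it contains any given witness with probability at least $1/\Pi(\mathbf m)$. Hence $1-Q(\mathbf m)\le\Pi(\mathbf m)(1-q)\le K$. If $K\le1/2$, this gives $Q(\mathbf m)\ge e^{-2K}$, which suffices. So assume $K>1/2$, and put

$$T=12\cdot3^dK\ \ge\ 108K .$$

*Step 1: choosing the anchors.* Use the first sampled instant of each disk as its anchor, and define $g$ with $\mathbf a=\mathbf m$. Call $x\notin\mathcal R$ *good* if $g(x)\ge e^{-2K}$ and $\Phi(x)\le16L+34$. By Lemma 2 and Markov's inequality, the first condition has $\bar\mu$-probability at least $1/2$. By (7), the good set therefore has $\mu$-measure at least $q/4$.

Fix a good $x$. Let $Q_x$ be the probability of safety given these anchors.

*Step 2: few deletions suffice.* Put $l_i=m_i-1$, and draw for each disk a *pool* of $2l_i$ independent instants. Let $\kappa$ be the least number of pool points whose deletion leaves the anchors and the remaining pool points safe.

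Keep each pool point independently with probability $\alpha=1-e^{-1/2}$. A $\mathrm{Bernoulli}(\alpha)$ variable is stochastically smaller than a $\mathrm{Poisson}(1/2)$ variable. So the number of points kept on disk $i$ is stochastically smaller than $\mathrm{Poisson}(l_i)$. Hence the anchors and the kept points are safe with probability at least $g(x)\ge e^{-2K}$.

On the other hand, every witness among the anchors and the pool uses between $1$ and $d$ pool points. A maximal family of witnesses that share no pool points thus has at least $\kappa/d$ members. These are kept independently, each with probability at least $\alpha^d$. Since $d/\alpha^d\le3^{d+1}$, we obtain

$$E\,e^{-\kappa/3^{d+1}}\ge e^{-2K}.$$

It follows that

$$P(\kappa\le T)\ge e^{-2K}-e^{-4K}\ge\tfrac12e^{-2K}.\tag{8}$$

*Step 3: the case $T<\min_im_i$.* Take a random half of each pool as the remaining failures of that disk. Suppose $\kappa\le T$, and let a smallest deletion set have $\kappa_i$ points on disk $i$. Then $\kappa_i\le l_i$, and the random half misses these points with probability

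$$\prod_{j=0}^{\kappa_i-1}\frac{l_i-j}{2l_i-j}\ \ge\ 4^{-\kappa_i}.$$

The inequality holds because the factors decrease, and the product of all $l_i$ of them is $\binom{2l_i}{l_i}^{-1}\ge4^{-l_i}$. By (8),

$$\ln(1/Q_x)\le T\ln4+2K+\ln2.\tag{9}$$

*Step 4: the case $T\ge\min_im_i=s/\omega$.* Let $N_W$ be the number of pool points in $W$. By Lemma 3(b),

$$Ee^{N_W}\le e^{2(e-1)s/\omega}\le e^{4T}.$$

So $P(N_W>5T)\le e^{-T}\le\frac14e^{-2K}$. Combine this with (8). With probability at least $\frac14e^{-2K}$, deleting at most $6T$ pool points leaves a safe configuration with no pool point in $W$. The same is then true of the first halves of the pools, which we take as the remaining failures.

The number of possible index sets of deleted failures is at most

$$\sum_{j\le6T}\binom sj\le\omega^{6T}(1+1/\omega)^s\le\omega^{6T}e^T .$$

So there is a fixed index set $Z$, with $|Z|\le6T$, for which the following event has probability at least $\frac14\omega^{-6T}e^{-T-2K}$: the non-anchor failures outside $Z$ avoid $W$ and are safe together with the anchors.

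Let $Z$ contain $z_i$ failures of disk $i$. Independently of that event, all failures in $Z$ fall in the intervals $B_i$ of their disks with probability

$$\prod_i\mu_i(B_i)^{z_i}\ge\omega^{-132T}e^{-\Phi\max_iz_i}.$$

We have $\max_iz_i\le\min\{\Pi(\mathbf m),6T\}$, so $\Phi\max_iz_i\le16K+204T$. When both events occur, the configuration is safe by Lemma 4. Thus

$$\ln(1/Q_x)\le138\,T\ln\omega+205\,T+18K+\ln4.\tag{10}$$

*Step 5: conclusion.* The right side of (10) exceeds that of (9), so (10) holds for every good $x$. Integrating over the good set adds at most $L+\ln4$. Since $L+18K+2\ln4\le25K\le T$,

$$\ln\frac1{Q(\mathbf m)}\le(138\ln\omega+206)\,T\le436\,T\ln\omega\le6000\cdot3^dK\ln\omega .\qquad∎$$

We have not optimized the constant, and for short codes (1) can be the better bound. For equal numbers of failures and fixed $d$, however, the exponent now grows logarithmically in $n$ instead of exponentially.

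## V. A Lower Bound and the Optimal Exponent

In this section the model is uniform and every disk fails $m$ times. We write $Q=Q(m,\dots,m)$, so that $s=nm$. The important parameter is

$$y=s\tau,$$

the mean number of failures in the whole system per repair duration.

### A. Many Failures per Repair Duration

A safe configuration has room for only about $r/\tau$ well separated failures. Each further failure must land near another failure of its own disk, which costs a factor of about $1/n$. The next two lemmas make this precise.

**Lemma 5.** $\displaystyle\ln\frac1Q\ \ge\ \Big(1-\frac ry-\frac rs-\frac{\ln r}{\ln n}\Big)\,s\ln n .$

*Proof.* Cut $[0,1]$ into $J=\lceil1/\tau\rceil$ equal cells. In a safe configuration, at most $r$ disks fail in each cell. We can therefore assign to each cell a set of exactly $r$ disks that includes all those failing there. There are at most $n^{rJ}$ assignments.

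Suppose that an assignment gives disk $i$ a total of $J_i$ cells, so that $\sum_iJ_i=rJ$. By the inequality of arithmetic and geometric means, all failures respect it with probability

$$\prod_i(J_i/J)^m\le(r/n)^s.$$

Hence $Q\le n^{rJ}(r/n)^s$. Finally, $J\le s/y+1$. ∎

**Lemma 6.** *Let $0<\varepsilon<1$, and let $h$ be an integer with $1\le h\le m$ and $h\lceil n/r\rceil\tau\le1-\varepsilon$. Then*

$$\ln\frac1Q\le n(m-h)\ln n+s\ln\frac e\varepsilon .$$

*Proof.* Put $J=h\lceil n/r\rceil$. Place $J$ open *slots* of length $\varepsilon/J$ in $[0,1]$, separated by gaps of length $\tau$. Split the disks into $r$ groups of size at most $\lceil n/r\rceil$. Consider the event that:

- within each group, the first $h$ sampled instants of all the disks lie in distinct slots;
- the other $m-h$ instants of each disk lie in that disk's $h$ slots.

On this event every chain lies in one slot, and each slot is used by at most $r$ disks. So the configuration is safe.

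For $N\le J$ we have $J(J-1)\cdots(J-N+1)\ge(J!)^{N/J}\ge(J/e)^N$. The first condition therefore has probability at least $(\varepsilon/e)^{nh}$. Given the first, the second has probability $(h\varepsilon/J)^{n(m-h)}\ge(\varepsilon/n)^{n(m-h)}$. ∎

### B. Few Failures per Repair Duration

Let $q_N$ be the probability that $N$ independent uniform instants contain no chain, and put $L_N=\ln(1/q_N)$. Then $L=L_n$ and $Q\ge q_s$.

**Lemma 7.**

- *(a) If $(N\tau)^r\le1/(ed^2)$, then $L_N\le4N(N\tau)^r$.*
- *(b) For fixed $d$, $L_N=(1+o(1))\,N(N\tau)^r$ as $N\to\infty$ and $N\tau\to0$.*

*Proof.* The upper bounds follow from the induction familiar from the Lovász local lemma. Suppose that $0<\varepsilon<1$ and $d(N\tau)^r\le\varepsilon(1-\varepsilon)^r$. Let $\beta_j=1-q_{j+1}/q_j$, which is $0$ for $j<r$.

If instant $j+1$ creates the first chain, it does so with $r$ earlier instants, and the other $j-r$ instants contain no chain. By (2),

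$$q_j-q_{j+1}\le\binom jr\,d!\,\tau^r\,q_{j-r}\le d(j\tau)^rq_{j-r}.$$

If $\beta_i\le\varepsilon$ for all $i<j$, then $q_{j-r}\le(1-\varepsilon)^{-r}q_j$. By induction, $\beta_j\le d(j\tau)^r(1-\varepsilon)^{-r}\le\varepsilon$ for all $j<N$. Consequently

$$L_N\le\sum_{j<N}\frac{\beta_j}{1-\varepsilon}\le(1-\varepsilon)^{-d}N(N\tau)^r .$$

Taking $\varepsilon=1/d$ gives (a). Letting $\varepsilon\to0$ gives the upper bound in (b).

For the lower bound, fix an integer $\ell>r$ and take $J=\lfloor1/(\ell\tau)\rfloor$ disjoint intervals of length $\ell\tau$. Let $N_1,\dots,N_J$ be the numbers of instants in them. Let $f(i)$ be the probability that $i$ uniform instants in one such interval contain no chain.

Multinomial counts are negatively associated [13]. In particular, $E\prod_jf(N_j)\le\prod_jEf(N_j)$ for every nonnegative nonincreasing $f$. Hence $q_N\le(Ef(N_1))^J$, and $L_N\ge J(1-Ef(N_1))$. Considering the event that an interval holds exactly $d$ instants and that these form a chain, we get

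$$L_N\ge J\binom Nd\,d!\,(\ell-r)\,\tau^d\,(1-\ell\tau)^{N-d}=\Big(1-\frac r\ell-o(1)\Big)N(N\tau)^r .$$

Since $\ell$ is arbitrary, (b) follows. ∎

### C. The Optimal Exponent

**Theorem 3.** *In the uniform model, the following hold.*

*(i) For all $n\ge d\ge2$ and $m\ge2$,*

$$\max\Big\{m^d,\ \frac1{40d}\Big(\frac md\Big)^d\ln n\Big\}\le\theta(n,d,m)\le6000\,(3m)^d\ln n .$$

*(ii) For every fixed $d\ge2$,*

$$\boxed{\ \lim_{\min(m,n)\to\infty}\ \frac{\theta(n,d,m)}{m^d\ln n}=\frac1{d^{\,d}}.\ }$$

*Proof of (i).* The upper bound is Theorem 2 with $\omega=n$. For the lower bound, (3) lets us assume that $\ln n\ge40d^{d+1}$. Then $n\ge6r$, and Lemma 5 gives

$$\ln\frac1Q\ge\Big(1-\frac ry-\frac1{6d}\Big)s\ln n.\tag{11}$$

First suppose that $(m/d)^r\ge ed^2$. Choose $\tau$ so that $y=d$. Then $n\tau=d/m$, and Lemma 7(a) gives $L\le4n(d/m)^r$. By (11),

$$\theta\ge\frac5{24}\Big(\frac md\Big)^d\ln n.$$

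Otherwise $(m/d)^d<edm$. Choose $\tau$ so that $y=3r/2$. Then $n\tau\le3r/4$, so $\lceil n/r\rceil\tau\le7/8$. Apply Lemma 6 to one failure per disk, with $h=1$ and $\varepsilon=1/8$. This gives $L\le n\ln(8e)$. By (11), $\ln(1/Q)\ge\frac14s\ln n$. Therefore

$$\theta\ge\frac{m\ln n}{4\ln(8e)}\ge\frac1{40d}\Big(\frac md\Big)^d\ln n .$$

*Proof of (ii).* For those $y$ at which $q>0$, put

$$G(y)=\frac{\ln(1/Q)}{L\,m^d\ln n}.$$

We must show that $\sup_yG(y)\to d^{-d}$. Define $y_0$ by $y_0^r=1/(ed^2)$, and fix $Y\ge d$ with $22Y^{-r}\le d^{-d}$. For $y\le Y$ we have $n\tau\le Y/m\to0$. So Lemma 7(b) gives

$$L\,m^d=(1+o(1))\,s\,y^r\qquad\text{uniformly for }0<y\le Y.\tag{12}$$

At $y=d$, Lemma 5 and (12) give $G(d)\ge d^{-d}-o(1)$. This is the lower bound. For the upper bound we treat three ranges of $y$.

*Range $y\le y_0$.* By Lemma 7(a), $\ln(1/Q)\le L_s\le4sy^r$. Hence $G(y)\le(4+o(1))/\ln n\to0$.

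*Range $y_0\le y\le Y$.* Fix $0<\varepsilon<1$, and use the largest $h$ allowed in Lemma 6. Uniformly in this range,

$$\frac hm=\min\Big\{1,\frac{(1-\varepsilon)r}{y}\Big\}+o(1),$$

and in particular $h\ge1$ eventually. Lemma 6 and (12) give

$$G(y)\le y^{-r}\Big(1-\frac{(1-\varepsilon)r}y\Big)_++o(1)\le(1-\varepsilon)^{-r}d^{-d}+o(1).$$

The last step uses the fact that $z^{-r}(1-r/z)$ attains its maximum $d^{-d}$ over $z>0$ at $z=d$.

*Range $y\ge Y$.* Apply Lemma 3 with $\omega=n$. By (7), with probability at least $3q/4$ the anchors avoid $\mathcal R$ and have $\Phi\le16L+34$. If all other failures fall in the intervals $B_i$ of their disks, the configuration is safe by Lemma 4. So Lemma 3(c) gives

$$\ln(1/Q)\le22\,s\ln n+17mL+35m .$$

Since $L$ increases with $\tau$, it is at least its value at $y=Y$. By (12), and since $d\ge2$,

$$G(y)\le22Y^{-r}+o(1)\le d^{-d}+o(1).$$

Letting $\varepsilon\to0$ completes the proof. ∎

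**Remark 3.** The proof locates the obstruction. In the limit of (ii), the worst case has about $d$ failures per repair duration in the whole system. For light loads, $y\le y_0$, the exponent $(4+o(1))m^d$ suffices. Under Poisson failures the obstruction is absent, because a disk can avoid failing altogether at a cost of only $e^{-m}$.

## VI. Summary and Open Problems

For MDS codes with constant repair duration, we have determined how far the exponent of the set avoidance bound can be reduced. Under Poisson failures with mean $a\ge1$ per disk, the answer is exactly $a^d$. Conditioned on $m\ge2$ uniform failures per disk, it has order $m^d\ln n$ for fixed $d$, and it is asymptotic to $(m/d)^d\ln n$ for large $m$ and $n$. The order $m^d\ln n$ remains sufficient when the disks have different continuous failure time distributions.

Three questions remain. The constants in Theorem 3(i) are far apart for large $d$. We do not know which short codes satisfy $\theta=m^d$; repetition codes do, by (1) and (3), and the $(3,2)$ code with $m=2$ does not. Finally, we do not know whether $\ln\omega$ in Theorem 2 can be replaced by $\ln n$ when the numbers of failures are very unequal.

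## Appendix: Proof of Lemma 3

Define an atomless probability measure on $\mathbb R$ by

$$\eta(A)=\frac1{3n}\sum_j\big[\mu_j(A-\tau)+\mu_j(A)+\mu_j(A+\tau)\big].$$

By repeated bisection, choose nested partitions of $\mathbb R$ such that level $\ell$ consists of $2^\ell$ intervals of $\eta$-measure $2^{-\ell}$. We call these intervals *cells*, and write $I_\ell(z)$ for the level-$\ell$ cell containing $z$. Every level-$\ell$ cell $I$ satisfies

$$\mu_j(I)\le3n2^{-\ell},\qquad\mu_j(I^\pm)\le3n2^{-\ell}.\tag{13}$$

Choose $\ell_0$ with $100\omega^3\le2^{\ell_0}<200\omega^3$. Since $\omega\ge2$, we have $2^{\ell_0}\le\omega^{11}$. All probabilities below refer to $x\sim\mu$.

*Construction.* Call a pair $\{i,j\}$ *unresolved* at level $\ell$ if $I_\ell(x_i)^\pm$ meets $I_\ell(x_j)$. This relation is symmetric, and a resolved pair stays resolved at finer levels. Let $c_{ij}$ be the number of levels $\ell\ge\ell_0$ at which the pair is unresolved.

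The level-$\ell$ cells meeting $I_\ell(x_i)^\pm$ are covered by that set together with at most four cells. So (13) gives, for integers $c\ge1$,

$$P(c_{ij}\ge c\mid x_i)\le30n\,2^{-\ell_0-c}.\tag{14}$$

In particular, all $c_{ij}$ are almost surely finite. Put

$$c_i=\max_{j\ne i}c_{ij},\qquad B_i=I_{\ell_0+c_i}(x_i).$$

The pair $\{i,j\}$ is resolved at level $\ell_0+c_{ij}$, which proves (a). By (13), $\mu_j(W)\le3n^22^{-\ell_0}\le1/\omega$, which proves (b).

*The masses of the cells.* Let $v_i$ be the least $v\ge0$ such that $\mu_i(I_\ell(x_i))\ge2^{-2\ell-v}$ for all $\ell\ge\ell_0$. Level $\ell$ has $2^\ell$ cells, so

$$P(v_i>v)\le\sum_{\ell\ge\ell_0}2^{-\ell-v}=2^{1-\ell_0-v}.$$

Integrating this tail gives $E\,2^{v_i/2}\le1+2^{1-\ell_0}$. The $v_i$ are independent, so

$$E\,2^{\sum_iv_i/2}\le\exp(n2^{1-\ell_0})\le2.\tag{15}$$

Put $\varphi_i=(2c_i+v_i)\ln2$. Then $\mu_i(B_i)\ge4^{-\ell_0}e^{-\varphi_i}\ge\omega^{-22}e^{-\varphi_i}$, which proves (c).

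*The exponential moment.* Rank the pairs by $c_{ij}$, breaking ties by a fixed rule. Let each disk select the highest ranked pair containing it. As in Borůvka's algorithm, the selected pairs form a forest, because the lowest ranked pair of a cycle is selected by neither of its ends. Each pair is selected at most twice. Discard the selected pairs with $c_{ij}=0$, and put $\psi_{ij}=2^{c_{ij}/2}\mathbf 1\{c_{ij}\ge1\}$. It follows that

$$2^{\sum_ic_i/4}\le\sum_{H}\ \prod_{\{i,j\}\in H}\psi_{ij},$$

where $H$ ranges over the edge sets of all forests on the disks, including the empty one.

By (14),

$$E[\psi_{ij}\mid x_i]\le30n2^{-\ell_0}\sum_{c\ge1}2^{-c/2}\le73n2^{-\ell_0}\le n^{-2}.$$

Integrating out one leaf at a time shows that the term of $H$ has expectation at most $n^{-2|H|}$. Therefore

$$E\,2^{\sum_ic_i/4}\le(1+n^{-2})^{\binom n2}\le2.\tag{16}$$

Finally, by the Cauchy–Schwarz inequality, (15) and (16),

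$$Ee^{\Phi/16}\le\big(E\,2^{\sum_ic_i/4}\big)^{1/2}\big(E\,2^{\sum_iv_i/8}\big)^{1/2}\le2 .$$

This proves (d). ∎

## References

[1] V. A. Vaishampayan and A. Campello, "Reliability of erasure coded storage systems: A combinatorial-geometric approach," *IEEE Trans. Inf. Theory*, vol. 61, 2015; arXiv:1409.7286.

[2] A. Campello and V. A. Vaishampayan, "Set avoidance probabilities and bounds on the reliability of erasure coded storage systems," in *Proc. IEEE Information Theory Workshop*, 2014.

[3] P. M. Chen, E. K. Lee, G. A. Gibson, R. H. Katz and D. A. Patterson, "RAID: High-performance, reliable secondary storage," *ACM Comput. Surv.*, vol. 26, 1994.

[4] P. Erdős and M. Simonovits, "Supersaturated graphs and hypergraphs," *Combinatorica*, vol. 3, 1983.

[5] A. Shapira and R. Yuster, "On the density of a graph and its blowup," *J. Combin. Theory Ser. B*, vol. 100, 2010; arXiv:0903.0198.

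[6] V. Nikiforov, "Graphs with many $r$-cliques have large complete $r$-partite subgraphs," *Bull. London Math. Soc.*, vol. 40, 2008.

[7] J. Fox, Y. Wigderson and Y. Zhou, "Finding blowups one vertex at a time," arXiv:2605.23301, 2026.

[8] D. Mubayi, "Large blow-ups of uniform hypergraphs," arXiv:2611.33108, 2026.

[9] D. Bradač, H. Liu, Z. Wu and Z. Xu, "Clique density vs blowups," arXiv:2410.07098, 2024.

[10] J. Radhakrishnan, "An entropy proof of Bregman's theorem," *J. Combin. Theory Ser. A*, vol. 77, 1997.

[11] G. Kozma and W. Samotij, "Lower tails via relative entropy," arXiv:2104.04850, 2021.

[12] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

[13] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
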